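# MidSteer by Substitution: A Short Proof of Optimal Affine Steering

Claude

*Autonomous unpublished manuscript*

## Abstract

Affine edits of hidden representations are an inexpensive way to control a generative model. The MidSteer theorem of Gaintseva et al. (2026) identifies the smallest such edit that gives one group of concepts the cross-covariance of another. However, its proof passes through a matrix Lagrangian, three stationarity equations and an explicitly constructed multiplier. In this paper, we prove the theorem by one substitution, adapted from the classical analysis of Broyden's update. Inserting the constraint into the MidSteer formula shows that the MidSteer edit is a projection of every feasible edit. Feasibility, optimality and almost-sure uniqueness then follow in a few lines, including when the covariance is singular. The argument also weakens the full-rank assumption to feasibility, so LEACE and LEACE-Switch follow at every rank.

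## 1. Introduction

Suppose that a model represents its input by a random vector $X$, and that we wish to change how $X$ depends on a concept while moving $X$ as little as possible. Belrose et al. (2023) solved this problem for erasure: their map, LEACE, is the affine map of least mean squared displacement whose output is uncorrelated with the concept. Gaintseva et al. (2026) treated the reversal of a concept (LEACE-Switch) and, in their main theorem, the replacement of source concepts by target concepts (MidSteer, their Theorem 4.4).

Their proof (Appendices D.2 and D.4) differentiates a Lagrangian in three arguments and checks the resulting equations in whitened coordinates. It then constructs a matrix multiplier from an inverse Gram matrix and appeals to convexity. When the covariance is singular, whitening is not invertible, so several of these steps have to be read on the support of $X$.

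In this work, we compare the MidSteer matrix $\widehat A$ directly with an arbitrary feasible matrix $A$. Substituting the constraint on $A$ into the formula for $\widehat A$ gives

$$\widehat A-I=(A-I)\,\Pi ,$$

where $\Pi$ does not depend on $A$. The matrix $\Pi$ fixes the source cross-covariance, so $\widehat A$ is feasible. It acts on the cost through orthogonal projections, so $\widehat A$ costs no more than $A$.

Our **contributions** are:

- We give a **short, self-contained proof** of the MidSteer theorem, including uniqueness. It uses no derivatives, multipliers or convexity, and no separate treatment of singular covariances.
- We show that the same proof works **whenever the constraint can be met**, and so covers erasure, switching and every steering strength.

## 2. Related Work

**Affine erasure and steering.** Belrose et al. (2023) give two proofs of the LEACE formula for centered data and then optimize the bias. SPLINCE (Holstege et al., 2025) adds the constraint that covariance with a task label be preserved. A recent derivation for binary erasure whitens the data and finds the nearest matrix to the identity that annihilates a given vector (Aimoldin et al., 2026, Appendix A.4). These results concern erasure. The only proof we know of the MidSteer theorem as stated is that of Gaintseva et al. (2026).

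**Model editing.** ROME (Meng et al., 2022) and its batched form EMMET (Gupta et al., 2024) minimize a covariance-weighted change to a weight matrix under linear equality constraints. Both use Lagrange multipliers and an invertible second-moment matrix. For invertible covariance, the MidSteer matrix is the EMMET update of the identity, with cross-covariances in place of keys and values.

**Least-change updates.** That the pseudo-inverse gives the least-norm solution of a linear matrix equation goes back to Penrose (1956). We do not invoke that theorem. The device we borrow comes from the standard proof that Broyden's update $B+(y-Bs)s^\top/s^\top s$ is the nearest matrix to $B$ that sends $s$ to $y$ (Dennis & Moré, 1977; see also Dennis & Schnabel, 1979). That proof replaces $y$ by $B's$, for a competitor $B'$, and recognizes the projection $ss^\top/s^\top s$.

**In summary**, the theorem is due to Gaintseva et al. and the substitution is classical. Our observation is that this substitution proves the entire theorem, with several concepts, a bias and a possibly singular covariance.

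## 3. Preliminaries

### 3.1. Affine edits and their cost

All random vectors are jointly defined and have finite second moments. For $X$ with values in $\mathbb R^d$, write

$$\mu=\mathbb E[X],\qquad \Sigma=\mathrm{Cov}(X,X),\qquad R=\Sigma^{1/2},$$

where the square root is positive semidefinite. In particular, $\mathrm{Im}(R)=\mathrm{Im}(\Sigma)$.

For a matrix $D$ and a vector $c$, the random vector $DX+c$ has mean $D\mu+c$ and covariance $(DR)(DR)^\top$. Its mean squared norm is the trace of its covariance plus the squared norm of its mean:

$$\mathbb E\|DX+c\|_2^2=\|DR\|_F^2+\|D\mu+c\|_2^2 . \tag{1}$$

Here $\|\cdot\|_F$ is the Frobenius norm.

### 3.2. Pseudo-inverses and projections

We write $M^+$ for the Moore–Penrose pseudo-inverse. We use only that $MM^+$ is the orthogonal projection onto $\mathrm{Im}(M)$ and that $(M^+)^+=M$. The whitening matrix is $W=R^+$. Thus $W^+=R$, and $RW$ fixes every vector in $\mathrm{Im}(\Sigma)$.

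If $P$ is an orthogonal projection, Pythagoras' theorem applied to each row of $M$ gives $\|M\|_F^2=\|MP\|_F^2+\|M-MP\|_F^2$. Hence

$$\|MP\|_F\le\|M\|_F,\qquad\text{with equality only if } MP=M. \tag{2}$$

## 4. Theoretical Results

We first point out a pattern shared by the formulas for erasure and switching. We then state the MidSteer theorem, whose proof is this pattern in general, and finally treat steering strength. Complete proofs are in Appendix A.

### 4.1. Connection between erasure and switching

For a concept vector $Z$, let

$$S=\mathrm{Cov}(X,Z),\qquad \Pi=R\,(WS)(WS)^+\,W. \tag{3}$$

Since $\mathrm{Cov}(AX+b,Z)=AS$, erasure asks for $AS=0$ and switching asks for $AS=-S$. Each constraint has an obvious but wasteful solution, namely $A=0$ and $A=-I$.

The LEACE and LEACE-Switch matrices are $I-\Pi$ and $I-2\Pi$. Both equal $I+(A-I)\Pi$ for the corresponding obvious solution $A$. In words, the optimal map applies a feasible edit only to the part of the input selected by $\Pi$.

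### 4.2. Optimal affine concept manipulation

**Theorem 4.1 (MidSteer; Gaintseva et al., 2026).** *Let $X$ take values in $\mathbb R^d$ and let $Z_1,Z_2$ take values in $\mathbb R^l$. Put $S_i=\mathrm{Cov}(X,Z_i)$, and suppose that $\mathrm{Im}(S_i)\subseteq\mathrm{Im}(\Sigma)$ for $i=1,2$. Consider the problem*

$$\min_{A\in\mathbb R^{d\times d},\ b\in\mathbb R^d}\ \mathbb E\|AX+b-X\|_2^2\qquad\text{s.t.}\qquad \mathrm{Cov}(AX+b,Z_1)=\mathrm{Cov}(X,Z_2). \tag{4}$$

*Suppose that $\mathrm{rk}(S_1)=l$ or, more generally, that some pair satisfies the constraint. Then*

$$\widehat A=I+W^+(WS_2-WS_1)(WS_1)^+W,\qquad \widehat b=\mu-\widehat A\mu \tag{5}$$

*solves (4). Every solution $(A,b)$ satisfies $AX+b=\widehat AX+\widehat b$ almost surely.*

See Appendix A.1 for the proof. The original statement is the case where $Z_1,Z_2\in\{0,1\}^l$ and $\mathrm{rk}(S_1)=l$.

**On the assumptions.** The rank condition is used only to ensure that a feasible pair exists. The image conditions are kept to match the original statement, but they are known to hold automatically. Indeed, if $\Sigma u=0$, then $u^\top X$ is almost surely constant, so $u^\top S_i=0$. The columns of $S_i$ therefore lie in $(\ker\Sigma)^\perp=\mathrm{Im}(\Sigma)$.

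**On singular covariance.** The proof never has to cancel $WW^+$. It uses only that this matrix is an orthogonal projection, which holds at every rank.

**Connection with LEACE and LEACE-Switch.** For one-hot labels, the columns of $\mathrm{Cov}(X,Z)$ sum to zero, so the rank condition fails. Because feasibility suffices, Theorem 4.1 still applies.

**Corollary 4.2 (LEACE and LEACE-Switch; Belrose et al., 2023; Gaintseva et al., 2026).** *Let $S$ and $\Pi$ be as in (3), with $S$ of any rank. Among affine maps $f$, the cost $\mathbb E\|f(X)-X\|_2^2$ is minimized*

- *subject to $\mathrm{Cov}(f(X),Z)=0$, by $f(x)=x-\Pi(x-\mu)$;*
- *subject to $\mathrm{Cov}(f(X),Z)=-S$, by $f(x)=x-2\Pi(x-\mu)$.*

See Appendix A.2 for the proof.

### 4.3. Steering strength

Gaintseva et al. scale the edit by a strength $\beta$. Each scaled edit is optimal for a correspondingly scaled target.

**Corollary 4.3.** *Under the assumptions of Theorem 4.1, let $\beta\in\mathbb R$. The map $f(x)=x+\beta(\widehat A-I)(x-\mu)$ minimizes $\mathbb E\|f(X)-X\|_2^2$ among affine maps with $\mathrm{Cov}(f(X),Z_1)=(1-\beta)S_1+\beta S_2$.*

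See Appendix A.3 for the proof.

## 5. Conclusion

The MidSteer edit is optimal because it is a projection of every edit that meets the constraint. This identity replaces the Lagrangian argument, gives the precise meaning of "almost surely" in the theorem, and reduces the rank assumption to feasibility.

## Impact Statement

This paper simplifies the analysis of an existing steering method and leaves the method unchanged. We expect no effect on its uses or risks, beyond making its guarantee easier to verify.

## A. Theorem proofs

### A.1. Proof of Thm. 4.1 (MidSteer)

*Proof.* The constraint reads $AS_1=S_2$. It can be met when $\mathrm{rk}(S_1)=l$, because a linear map may be prescribed freely on independent vectors.

Let $(A,b)$ be any feasible pair, and put $V=WS_1$. Since $W^+=R$ and $RWS_i=S_i$,

$$W^+(WS_2-WS_1)=S_2-S_1=(A-I)S_1=(A-I)RV.$$

Substituting this into (5) gives

$$\widehat A-I=(A-I)R\,VV^+W. \tag{6}$$

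**Feasibility.** Multiply (6) on the right by $S_1$. Since $VV^+V=V$, we get $(\widehat A-I)S_1=(A-I)RV=S_2-S_1$. Thus $\widehat AS_1=S_2$.

**Optimality.** Multiply (6) on the right by $R=W^+$. Both $VV^+$ and $WW^+$ are orthogonal projections, and $(\widehat A-I)\mu+\widehat b=0$. Therefore

$$\mathbb E\|\widehat AX+\widehat b-X\|_2^2\overset{(1)}{=}\big\|(A-I)R\,(VV^+)(WW^+)\big\|_F^2\overset{(2)}{\le}\|(A-I)R\|_F^2\overset{(1)}{\le}\mathbb E\|AX+b-X\|_2^2 .$$

**Uniqueness.** If $(A,b)$ is also optimal, both inequalities are equalities. By (2), the first means that neither projection changes $(A-I)R$, so $\widehat AR=AR$. By (1), the second means that $A\mu+b=\mu=\widehat A\mu+\widehat b$. Now (1), with $D=A-\widehat A$ and $c=b-\widehat b$, gives $\mathbb E\|(AX+b)-(\widehat AX+\widehat b)\|_2^2=0$. ∎

### A.2. Proof of Cor. 4.2 (LEACE and LEACE-Switch)

*Proof.* Apply Theorem 4.1 with $Z_1=Z$. For $Z_2=0$, the matrix $A=0$ is feasible and (5) gives $\widehat A=I-\Pi$. For $Z_2=-Z$, the matrix $A=-I$ is feasible and (5) gives $\widehat A=I-2\Pi$. In both cases $\widehat Ax+\widehat b=x+(\widehat A-I)(x-\mu)$. ∎

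### A.3. Proof of Cor. 4.3 (steering strength)

*Proof.* Apply Theorem 4.1 with $(1-\beta)Z_1+\beta Z_2$ in place of $Z_2$. The matrix $(1-\beta)I+\beta\widehat A$ meets the new constraint. The replacement multiplies $S_2-S_1$ by $\beta$, so (5) gives the matrix $I+\beta(\widehat A-I)$, with the bias that fixes $\mu$. ∎
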